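# Effects of mutation and time scale on the evolution of fairness in empathetic populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empathetic players of the ultimatum game offer exactly what they demand. Numerical work has shown that, under strong selection, they are least fair at an intermediate mutation probability. We ask how deep this dip is and whether it lasts. We study the Moran process for a large number $N$ of empathetic players, with uniform mutation of probability $u$ and a fixed number of groups connected by migration. Starting from distinct offers, the population approaches an explicit distribution and stays near it for a time exponential in $N$. The mean of this distribution has exactly one minimum in $u$, of about $0.401$. This value is the same for every fixed intensity of selection, group number and migration pattern, and also for a single group under selection of order $1/N$. For a fixed intensity of selection and $u>1/2$, the same distribution describes the stationary state. For a single group, a fixed intensity and small $u$, it does not. In that case all but a fraction $O(u)$ of the players make one identical offer at stationarity, and the mean offer lies within $O(u\log(1/u))$ of one half, whereas the replicator dynamics predicts a shortfall asymptotic to $\sqrt{\pi u}/4$.

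## I. Introduction

In the ultimatum game, a proposer offers part of a unit sum to a responder. The responder either takes the offer or refuses it, and a refusal leaves both with nothing. Self-interest suggests that tiny offers should be made and accepted, yet people offer substantial shares and refuse small ones [1]. Evolutionary explanations include noise in learning [2], diffusive mutation [3] and random drift [4]. A recent review stresses how strongly such predictions depend on the form of mutation [5].

Another explanation is empathy, the rule that a player's offer equals his or her demand. Page and Nowak showed that empathy drives offers towards one half [6, 7]. Sinatra et al. argued for the same outcome from the replicator dynamics without mutation, and observed that two identical empathetic players earn the largest possible payoff [8]. Zhang, Liu and Li [9] added group structure and frequent mutation. For a fully empathetic population, they calculated the mean offer to first order in the intensity of selection and found that it increases with the mutation probability. Under strong selection, they simulated the process and solved discretized replicator equations numerically. There they found that an intermediate mutation probability gives the lowest mean offer. To our knowledge, this dip has been neither calculated in closed form nor proved to exist.

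Here, we ask how deep the dip is and whether the replicator dynamics describes it in the long run. We solve the continuum replicator equation for its equilibrium. We then prove that a large population with distinct initial offers and a fixed number of connected groups stays near this equilibrium for an exponentially long time. Finally, we show that for one group, a fixed intensity of selection and a small mutation probability, the equilibrium is only metastable. The population eventually adopts a single common offer, and its mean offer is then much closer to one half.

## II. Model

We use the model of Ref. [9] with all players empathetic. There are $N$ players in $M$ groups, and a strategy is a number $p\in[0,1]$ that serves as both offer and demand. Two players meet once in each role, so that $p$ earns against $q$ the payoff

$$
a(p,q)=\begin{cases}1-p,&p>q,\\ q,&p<q,\\ 1,&p=q.\end{cases}\tag{1}
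$$

Two different players therefore share a total of $1$, while two identical players share a total of $2$.

Player $i$ collects a total payoff $P_i$ from the other members of the group and has fitness $1-\omega+\omega P_i$. In each step, a parent is drawn from the whole population in proportion to fitness. The offspring replaces an independently and uniformly chosen player. With probability $u\in(0,1)$ the offspring receives a uniform random offer, and otherwise it inherits the parent's offer. An offspring born in group $h$ settles in group $g$ with probability $v_{hg}$. We assume only that the matrix $(v_{hg})$ is irreducible, which includes local and global migration. Mutation can renew all offers in $N$ steps, so stationary distributions exist by Doeblin's criterion.

We fix $M$, $(v_{hg})$ and $u$, and let $N\to\infty$ in one of two regimes:

- **(S)** The intensity $\omega\in(0,1]$ is fixed and $M$ is arbitrary. We set $\gamma=1$.
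- **(W)** The intensity is $\omega=\sigma/N$ with $\sigma>0$ fixed, and $M=1$. We set $\gamma=\sigma/(2+\sigma)$.

In both regimes we write

$$\theta=\gamma(1-u)/u .$$

A *clone* is the set of all players with one given offer. The *mass* of a set of players is its size divided by $N$. The distribution function of the offers in group $g$ is $F_g$.

## III. Results

We first consider a large group in which all clones are negligible. Let $F$ be its distribution function and put $I_F(p)=\int_p^1F(q)\,dq$. By Eq. (1), the average payoff is $1/2$, and the players with offers at most $p$ contribute $F(p)^2/2+F(p)\int_{(p,1]}q\,dF(q)$ to it. The last integral equals $1-pF(p)-I_F(p)$. Hence the offspring of the group have the distribution function

$$
\mathcal TF(p)=(1-u)F(p)+up+u\theta F(p)\big[1+(1-2p)F(p)-2I_F(p)\big].\tag{2}
$$

For $\gamma=1$, the equation $\partial_tF=\mathcal TF-F$ is the continuum form of the replicator equation in Ref. [9]. Its equilibrium is explicit.

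**Theorem 1.** *For every $\theta>0$, the function*

$$
Q(t)=t\Big[e^{\theta(t^2-1)}+\theta\int_t^1e^{\theta(t^2-s^2)}ds\Big]\tag{3}
$$

*maps $[0,1]$ onto itself with $Q'>0$, and its inverse $F_*$ satisfies $\mathcal TF_*=F_*$. The mean of $F_*$ is*

$$
\bar p(\theta)=\frac12-\int_0^1\Big(\frac12-s\Big)e^{-\theta s^2}ds .\tag{4}
$$

*There is a number $\theta_*$ such that $\bar p$ strictly decreases on $(0,\theta_*)$ and strictly increases on $(\theta_*,\infty)$. Moreover, $\frac12-\bar p\sim\theta/12$ as $\theta\to0$, and $\frac12-\bar p\sim\frac14\sqrt{\pi/\theta}$ as $\theta\to\infty$.*

Evaluating Eq. (4) gives $\theta_*\approx4.84$ and $\bar p(\theta_*)\approx0.401$. The least fair mutation probability is $u_*=\gamma/(\gamma+\theta_*)$, which is about $0.171$ in regime (S). Weakening selection moves the dip towards $u=0$ without changing its depth. To first order in $\sigma$, Eq. (4) gives $\frac12-\sigma(1-u)/(24u)$. This is the large-$N$ limit of the weak-selection formula of Ref. [9] for $M=1$, so the monotonicity found there reflects the first term of an expansion in $\theta$.

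We next return to the finite population. Group sizes need not be equal, because members of larger groups collect more payoff. Nevertheless, every group approaches the same distribution.

**Theorem 2.** *Assume (S) or (W), and let $\varepsilon>0$. Call a state close if every group is nonempty and $\max_g\|F_g-F_*\|_\infty\le\varepsilon$. There are $T,c>0$ such that the following hold for all large $N$.*

*(a) If the initial offers are distinct, then with probability at least $1-e^{-cN}$ the state is close at every step between $TN$ and $e^{cN}$.*

*(b) If $\theta<1$, which in regime (S) means $u>1/2$, every stationary distribution gives the close states probability at least $1-e^{-cN}$.*

Part (b) cannot be extended to all mutation probabilities.

**Theorem 3.** *There are absolute constants $C,u_0>0$ with the following property. Assume (S), $M=1$ and $u<u_0$. Then there is $c>0$ such that, for all large $N$ and with stationary probability at least $1-e^{-cN}$, some clone has mass at least $1-Cu$ and an offer within $Cu\log(1/u)$ of $1/2$.*

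For one group in regime (S), the limits of long time and large population thus do not commute. As $u\to0$, the shortfall of the mean offer in Theorem 2(a) is asymptotic to $\sqrt{\pi u}/4$. The stationary mean offer $\bar p_N$ instead satisfies

$$
\limsup_{N\to\infty}\big|\bar p_N-\tfrac12\big|=O\big(u\log(1/u)\big).\tag{5}
$$

The cause is the last line of Eq. (1). Members of a small clone rarely meet, and mutation keeps the clone small. A clone that becomes large by chance earns the doubled payoff often enough to maintain itself. Both the formation and the replacement of such a common offer take an exponentially long time, and offers near $1/2$ are the hardest to replace. All three theorems are proved in the Appendix.

## IV. Discussions and Conclusions

The dip reported in Ref. [9] has an exact description in large populations. In the long-lived state reached from distinct offers, the mean offer cannot fall below about $40\%$ in either regime. In regime (S), the group number and the migration pattern have no effect on this state. This explains why a replicator equation without groups can describe a large group-structured population.

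The formation of one large clone has precedents. It occurs under constant fitness in Kingman's model [10], and under homozygote advantage in the infinite-alleles model (see Ref. [11] and the work of Joyce and Gao discussed there). The latter analysis uses an explicit stationary law, which we do not have here. Selection among bargaining conventions [12] and among monomorphic states of the Moran process [13] has been studied by letting mutation vanish first. In Theorem 3, $u$ stays fixed as $N$ grows, so the population always contains many different offers. Our proofs follow the general ideas of deterministic approximation [14] and of comparing entry and exit costs [15, 16]. The main new estimate controls the exit cost uniformly over all mixtures of competing clones.

Several questions remain. Theorem 3 is restricted to one group, and we do not know whether its logarithm is necessary. For one group in regime (S), Theorems 2(b) and 3 show that the stationary mean offer of a large population is also nonmonotonic in $u$. They do not determine its minimum, because the stationary state for $u_0\le u\le1/2$ is left open. Finally, our results use uniform mutation and are asymptotic in $N$, so they give no error bound for small simulated populations.

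## Appendix

### A. Proof of Theorem 1

Write $Q(t)=t\,y(t)$, where $y>0$ is the bracket in Eq. (3). Then $y(1)=1$ and

$$
y'=\theta(2Q-1),\qquad Q'=y+\theta t(2Q-1),\qquad Q''=2\theta(2Q-1+tQ').
$$

We have $Q(0)=0$, $Q(1)=1$ and $Q'(0)>0$. If $Q'(t_0)=0$, then $Q(t_0)<1/2$. Since $Q''<0$ whenever $Q<1/2$ and $Q'\le0$, these two inequalities would persist up to $t=1$. This is impossible, so $Q'>0$.

Integrating $y'$ gives

$$
1-y(t)=\theta\Big(t-1+2\int_t^1Q\Big).\tag{6}
$$

Put $p=Q(t)$, so that $t=F_*(p)$ and $\int_t^1Q=1-pF_*(p)-I_{F_*}(p)$. Multiplying Eq. (6) by $t$ then gives $\mathcal TF_*=F_*$. Setting $t=0$ in Eq. (6) and using $1-e^{-\theta}=2\theta\int_0^1se^{-\theta s^2}ds$ gives Eq. (4), from which both asymptotic formulas follow. Furthermore,

$$
\frac{d}{d\theta}\big(e^{\theta/4}\bar p\,'(\theta)\big)=\int_0^1\Big(\frac12-s\Big)\Big(\frac14-s^2\Big)s^2e^{\theta(1/4-s^2)}ds>0 .
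$$

Since $\bar p(0)=\bar p(\infty)=1/2$, the derivative $\bar p\,'$ changes sign exactly once, from negative to positive. ∎

### B. Proof of Theorem 2

The payoff of $p=Q(t)$ against $F_*$ is $\pi_*(p)=(1-p)t+\int_t^1Q$. By Eq. (6), $Q'(t)=1-\theta(2\pi_*(p)-1)$. Therefore

$$
0\le(1-u)\big(1-\gamma+2\gamma\pi_*(p)\big)=1-uQ'(F_*(p))\le\rho_0<1,\tag{7}
$$

where $\rho_0=1-u\min Q'$. The next lemma exploits the fact that $\mathcal TF(p)$ depends only on $F$ restricted to $[p,1]$.

**Lemma 1.** *Let $\mathcal F$ be a family of nondecreasing functions $F:\mathbb Q\cap[0,1]\to[0,1]$ with $F(1)=1$. Suppose that for every rational $p$,*

$$\Delta(p):=\sup_{F\in\mathcal F}|F(p)-F_*(p)|\le\sup_{F\in\mathcal F}|\mathcal TF(p)-F_*(p)| .$$

*Then $\Delta=0$.*

*Proof.* By monotonicity, the rational values of $F$ determine $I_F$. Equation (2) gives

$$
\mathcal TF(p)-F_*(p)=\ell_p(F(p))\,[F(p)-F_*(p)]-2u\theta F(p)\,[I_F(p)-I_{F_*}(p)],
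$$

where

$$\ell_p(x)=1-u+u\theta\big[1-2I_{F_*}(p)+(1-2p)(x+F_*(p))\big].$$

The function $\ell_p$ is affine, with slope of modulus at most $u\theta\le1$. With $t=F_*(p)$, we have $\ell_p(t)=1-uQ'(t)$ and, for $t>0$, $\ell_p(0)=1-uQ(t)/t$. By Eq. (7) and the mean value theorem, $|\ell_p|\le\rho_0$ on $[0,F_*(p)]$.

Suppose that $\Delta=0$ on $[p_0,1]$ for a rational $p_0$, as holds for $p_0=1$. For $p\in[p_0-h,p_0]$ we have $F(p)\le F_*(p_0)\le F_*(p)+h/\min Q'$. The supremum $\bar\Delta$ of $\Delta$ on this interval thus satisfies

$$\bar\Delta\le(\rho_0+h/\min Q'+2h)\,\bar\Delta .$$

Hence $\bar\Delta=0$ for a small rational $h$ independent of $p_0$. Finitely many repetitions cover $[0,1]$. ∎

**Drifts.** Measure time in units of $N$ steps, and call $N$ times the expected one-step increment the *drift*. Let $n_g$ be the mass of group $g$, let $X_g(p)=n_gF_g(p)$, and let $\kappa\ge1/N$ be the largest mass of a clone. Let $H_g$ be the sum of the squared frequencies of the clones within group $g$, and put $\pi_g(p)=\int a(p,q)\,dF_g(q)$. The average of $\pi_g$ in the group is $(1+H_g)/2$. Up to $O(1/N)$, the parent lies in group $h$ with probability

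$$
w_h=\frac{n_h^2(1+H_h)}{\sum_gn_g^2(1+H_g)}\in\big[n_h^2/2,\;2Mn_h^2\big].
$$

For an existing clone with offer $x$, let $Y_g$ be its mass in group $g$. Since $w_hH_h\le2M\kappa$, the drifts are

$$
\begin{aligned}
n_g:&\quad \textstyle\sum_hv_{hg}w_h-n_g+O(1/N),\\
X_g(p):&\quad \textstyle\sum_hv_{hg}w_h\,\mathcal TF_h(p)-X_g(p)+O(\kappa),\\
Y_g:&\quad \textstyle\sum_hv_{hg}w_h\,\rho_hY_h/n_h-Y_g+O(1/N).
\end{aligned}\tag{8}
$$

Empty groups contribute zero, and

$$\rho_h=\frac{(1-u)(1-\gamma+2\gamma\pi_h(x))}{1+\gamma H_h}\le(1-u)(1+\gamma).$$

The martingale parts of these processes have increments $O(1/N)$. By Azuma's inequality, each exceeds a fixed positive level on a fixed time interval with exponentially small probability. This remains true after a union bound over the $O(N)$ clones present in that interval.

**Approach to $F_*$.** We claim that there is $n_*>0$, and for each $\varepsilon$ there are $T,\eta>0$, such that the following implication fails with exponentially small probability, uniformly in the initial state:

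$$
\kappa\le\eta\text{ on }[0,T]\quad\Longrightarrow\quad\text{at time }T\text{ the state is close and }\min_gn_g\ge n_* .\tag{9}
$$

Enumerate the rationals in $[0,1]$. It suffices to find $j$ such that (9) holds, with $T=j$ and $\eta=1/j$, on every path whose martingales for the first $j$ rationals stay below $1/j$ in modulus. Suppose that there is a violating path for every $j$, and shift its time interval to $[-j,0]$. The drifts are bounded, so along a subsequence $X_g(p)$ converges locally uniformly in time for every rational $p$. On $(-\infty,0]$, the limit satisfies

$$
X_g(t,p)=\int_{-\infty}^te^{s-t}\sum_hv_{hg}w_h(s)\,\mathcal TF_h(s,p)\,ds,\qquad w_h=\frac{n_h^2}{\sum_gn_g^2}.
$$

Dividing by the same identity at $p=1$ shows that $F_g(t,p)$ is a weighted average of the values $\mathcal TF_h(s,p)$. Lemma 1 now gives $F_g(t,\cdot)=F_*$ whenever $n_g(t)>0$.

Also, $\dot n_g\ge v_{hg}n_h^2-n_g$, and some group has mass at least $1/M$ at time $-M$. Irreducibility gives $\min_gn_g(0)\ge2n_*$ for a constant $n_*>0$ depending only on $(v_{hg})$. Distribution functions that converge to the continuous $F_*$ on the rationals converge uniformly. This contradicts the choice of the paths and proves (9).

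**Part (a).** In a close state, $\pi_g=\pi_*+O(\varepsilon)$. By Eq. (7), we may shrink $\varepsilon$ so that $\rho_h\le\rho_1<1$ for all clones in all close states. Below we discard exponentially unlikely events.

The total mass $Y$ of a clone has drift at most $4MY+O(1/N)$. By Gronwall's inequality, all clones stay below $\eta n_*/2$ on $[0,T]$. Let $\tau$ be the first time from $T$ onwards at which $Z_g=Y_g-\eta n_g$ is positive for some clone and group. Before $\tau$ we have $\kappa\le\eta$. For small $c$, a union bound shows that the conclusion of (9) holds throughout $[T,\tau)$, up to step $e^{cN}$.

During this period, the drift of $Z_g$ is at most

$$-(1-\rho_1)\eta\sum_hv_{hg}w_h-Z_g+O(1/N),$$

and the sum is bounded away from zero. Hence the drift is at most $-\beta$ whenever $Z_g\ge-\beta$, for some $\beta\in(0,\eta n_*/4)$. Every clone has $Z_g<-\beta$ at time $T$, or at its birth if that is later. For small $\lambda>0$, $e^{\lambda NZ_g}$ is a supermartingale in the layer $[-\beta,0]$. Each attempt to cross the layer therefore succeeds with exponentially small probability. There are at most $MNe^{cN}$ attempts, so decreasing $c$ proves (a).

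**Part (b).** The condition $\theta<1$ means $\rho_2:=(1-u)(1+\gamma)<1$. Repeat the compactness argument for $n_g$ and $Y_g$, using the clone that is largest at the final time and making no assumption on $\kappa$. Pass also to a weak-* limit of $w_h$. By Eq. (8), the supremum $S$ of $Y_g/n_g$ along the limit path satisfies $S\le\rho_2S$, so $S=0$.

Thus, from any initial state, $\kappa\le\eta$ at a fixed sufficiently late time, except with exponentially small probability. By stationarity and a union bound, $\kappa\le\eta$ throughout $[0,T]$ with the same kind of exception. Now (9) proves (b). ∎

### C. Proof of Theorem 3

Put $\delta=C_0u\log(1/u)$, where the constant $C_0\ge1$ is chosen last and $u$ is then taken small. In this section, $c$ and $C$ denote positive absolute constants independent of $C_0$, and $o(1)$ refers to $N\to\infty$. Define

$$
J=[\tfrac12-\delta,\tfrac12],\qquad J'=[\tfrac12-\delta,\tfrac12+\delta],\qquad R(m)=\frac{1+m}{2-m},
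$$

$$
\Gamma=\int_{1/2}^1\log R=\int_0^{1/2}\log(1/R).
$$

Let $m_J$ and $m_{J'}$ be the largest masses of clones with offers in $J$ and in $J'$. For a large absolute constant $C_1$, consider the sets of states

$$
\mathcal K=\{m_J\ge1-C_1u\},\qquad \mathcal K'=\{m_{J'}\ge1-C_1u\},\qquad \mathcal O=\{m_J\le0.4\}.
$$

We will compare the difficulty of entering and leaving these sets, using two standard estimates.

**Lemma 2.** *Let $\mathcal A$ and $\mathcal B$ be disjoint sets of states. Suppose that from every state of $\mathcal A$, the chain hits $\mathcal B$ before returning to $\mathcal A$ with probability at most $\epsilon_1$. Suppose that from every state of $\mathcal S\subset\mathcal B$, it hits $\mathcal A$ within $t$ steps with probability at least $\epsilon_2$. Then $\mathcal S$ has stationary probability at most $t\epsilon_1/\epsilon_2$.*

*Proof.* Passages from $\mathcal A$ to $\mathcal B$ alternate with passages back, so both have the same stationary rate per step. This rate is at most $\epsilon_1$, since each outward passage begins with a last visit to $\mathcal A$. A path that starts in $\mathcal S$ and hits $\mathcal A$ within $t$ steps completes an inward passage in that time. ∎

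**Lemma 3.** *Let an adapted process $Y$ have steps $0$ and $\pm1/N$, the latter with conditional probabilities $T^\pm$. Let $\tau$ be a stopping time and let $r$ be positive and continuous. Suppose that before $\tau$, while $Y\in[y_0,y_1]$, the probability $T^+$ is bounded away from zero and $T^+/T^-\ge r(Y)-o(1)$.*

*(i) Fix $y\in(y_0,y_1)$. If $Y_0\ge y$, the probability that $Y$ reaches $y_1$ or $\tau$ occurs within $N^2$ steps is at least $\exp\{-N[\int_y^{y_1}\log_+(1/r)+o(1)]\}$.*

*(ii) If $r>1$ is constant, an excursion of $Y$ below $y_1$ reaches $y_0$ by time $\tau$ with probability at most $\exp\{-N[(y_1-y_0)\log r-o(1)]\}$.*

*Proof.* For (i), fix $\eta>0$ and put $\lambda=\log_+(1/r)+\eta$ and $\psi(x)=\exp(N\int_{y_0}^x\lambda)$. One step multiplies $\psi(Y)$ on average by

$$1+(e^\lambda-1)(T^+-T^-e^{-\lambda})+o(1)\ge1+\beta$$

for some $\beta>0$. Stop the submartingale $(1+\beta)^{-t}\psi(Y_t)$ at $\tau$, at the exit from $(y_0,y_1)$, or at step $N^2$. If $P$ is the probability in question, this gives

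$$\psi(y)\le O(1)\big[P\psi(y_1)+1+(1+\beta)^{-N^2}\psi(y_1)\big].$$

Let $N\to\infty$ and then $\eta\to0$. For (ii), stop the supermartingale $r_1^{-NY}$, where $1<r_1<r$, and let $r_1\to r$. ∎

We say that a set is reached *at cost $I$* if it is hit within $O(N^2)$ steps with probability at least $e^{-N(I+o(1))}$. All such bounds below are uniform in the starting state, so successive costs add.

**Transition ratios.** Take a union of clones of mass $m$, and put $n=1-m$. Let $f$ and $f'$ be the average payoffs per opponent inside and outside this set. The population average is $\phi=(1+H)/2$, where $H$ is the sum of the squared masses of all clones. The parent lies in the set with probability $b=mf/\phi+O(1/N)$. Moreover, $T^+\ge(1-u)bn$ and $T^-\le(1-(1-u)b)m$. For $r\in[1/4,4]$ and $m$ in a compact subset of $(0,1)$, it follows that

$$
f/f'\ge r\quad\Longrightarrow\quad T^+\ge cmn,\qquad T^+/T^-\ge r(1-Cu/n)-o(1).\tag{10}
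$$

For a single clone with offer $x$, Eq. (1) gives

$$
f=\frac{1+m}2+G,\qquad f'=\frac{1+n}2-\frac{mG+D}{n},\tag{11}
$$

$$
G=\sum_j\mu_j\Big(a(x,p_j)-\frac12\Big),\qquad D=\sum_{i<j}\mu_i\mu_j .
$$

The sums run over the other clones, which have offers $p_j$ and masses $\mu_j$. If $x\in J'$, then $G\ge-\delta n$, and hence

$$
T^+/T^-\ge R(m)(1-C\delta-Cu/n)-o(1).\tag{12}
$$

Lower bounds of this kind also apply to $m_J$ and $m_{J'}$, since a tie between leading clones can only raise $T^+$ and lower $T^-$. For large $C_1$, the main term in Eq. (12) is at least $1$ on $[\frac12+C_1\delta,\,1-C_1u]$ and at least $7/5$ on $[0.8,\,1-C_1u]$.

**Lemma 4 (entry).** *From every state, either $\mathcal K$ is reached at cost $\Gamma-c\delta+Cu$, or $\mathcal K'$ is reached at cost $0.04$.*

*Proof.* Let a mutant with offer $x\in[\frac12-\delta,\frac12-\frac\delta2]$ be born. Its fitness is always at least a third of the largest possible fitness. Forcing its clone to grow in consecutive steps to a small mass $y$ therefore costs $O(y\log(1/y))$. We choose $y$ so that this cost is at most $u$.

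Let $(L,\beta)$ be either $(J',\delta/2)$ or $(J,0)$. The mutant earns at least $\frac12+\beta$ against offers outside $L$, and at least $\frac12-\delta$ against all offers. Let $s$ be the mass of the other clones with offers in $L$. Suppose that the mutant clone has mass $m\le1/2$ and that

$$\text{no other clone with offer in }L\text{ has mass}\ge(1-20\delta)n.\tag{13}$$

Then $G\ge\beta n-2\delta s$ and $D=\frac12\sum_j\mu_j(n-\mu_j)\ge10\delta ns$. By Eq. (11),

$$
\frac f{f'}\ge\frac{1+m+2\beta n-4\delta s}{1+n-16\delta s}\ge\frac{1+m+2\beta n}{1+n}\ge R(m)\Big(1+\frac{2\beta}3\Big).\tag{14}
$$

First apply Lemma 3(i) with $L=J'$, until $m$ reaches $0.05$ or (13) fails. The cost is

$$\int_0^{0.05}\log(1/R)-c\delta+Cu<0.04 .$$

One of the two outcomes carries at least half of this probability. If it is the failure of (13), then $m_{J'}>0.8$, and Eq. (12) shows that $\mathcal K'$ is reached at no further cost.

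Otherwise, continue with $L=J$ until $m$ reaches $1/2$ or (13) fails. This costs $\int_{0.05}^{1/2}\log(1/R)+Cu$, and in both cases $m_J\ge\frac12-10\delta$ afterwards. By Eq. (12), reaching $\mathcal K$ costs a further $C\delta^2$, which is absorbed in $-c\delta$. ∎

**Lemma 5 (exit).** *From every state of $\mathcal K$, the probability of hitting $\mathcal O$ before returning to $\mathcal K$ is at most*

$$\exp\{-N[\Gamma-Cu\log(1/u)-C\delta^2-o(1)]\}.$$

*Proof.* Equation (12) alone would lose a term of order $\delta$ and cancel the gain in Lemma 4. We avoid this loss by tracking three classes of players: the leading clone, the other players with offers in $J$, and the players with offers outside $J$. Denote their masses by $(m_1,m_2,m_3)=(m,s,k)$, and put $n=s+k$ and $z=2m-1$.

*Step 1: a supermartingale.* For a constant $A\ge1$, define

$$
V(s,k)=\int_{1-n}^1\log R-Au\log n-A\delta s(1-20k).
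$$

We show that, for suitable $A$ and $C_1$, $e^{NV}$ is a supermartingale in the region $n\ge C_1u$, $z\ge C_1\delta$. Put $\zeta=A(u/n+\delta)$. Treating $n\le1/4$ and $n>1/4$ separately gives $\zeta/z\le5A/C_1$ in this region. We take $C_1\ge5A$.

Let $b_i\le2m_i$ be the share of class $i$ in the total payoff, and set

$$
\Lambda(\lambda)=\log\sum_ib_ie^{\lambda_i}+\log\sum_im_ie^{-\lambda_i}.
$$

With $R=R(m)$, the vector $\lambda=(0,\partial_sV,\partial_kV)$ equals $\lambda^0+\xi$, where

$$
\lambda^0=(0,\log R,\log R),\qquad \xi=-\frac{Au}n(0,1,1)-A\delta\,(0,\,1-20k,\,-20s).
$$

Since $|\lambda|\le Cz$ and an offspring mutates with probability $u$, the one-step increment $\Delta V$ satisfies

$$\log\mathbb E\,e^{N\Delta V}\le\Lambda(\lambda)+Cuz+o(1).$$

The leader earns at least $1/2$ against class 3, so $G\ge-\delta s$. Put $U=D+\max(G,0)$, and note that $U\ge sk$. Equation (11) yields

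$$
\Lambda(\lambda^0)\le e^{\Lambda(\lambda^0)}-1=-\frac{(R-1)m}{\phi}\Big[D+\Big(m+\frac nR\Big)G\Big]\le-czU+Cz\delta s.\tag{15}
$$

Class 2 earns $ms/2+O(\delta s)$ from the leader and $sn+O(D)$ from the remaining players. Together with Eq. (11), this gives $\phi b_i=m_i(1+n)/2+O(U+\delta s)$ for $i=2,3$. For these two indices,

$$
\partial_i\Lambda(\lambda^0)=\frac{b_iR}{b_1+(1-b_1)R}-\frac{m_i}{mR+n}=m_i\frac{m(R-1)}{mR+n}+O(U+\delta s).
$$

The middle expression also shows that $|\partial_i\Lambda(\lambda^0)|\le Cm_i$. We use this bound for the terms of $\xi$ containing the factor $20$, which then contribute at most $CA\delta sk\le C\zeta U$. Thus

$$
\nabla\Lambda(\lambda^0)\cdot\xi\le-czA(u+\delta s)+C\zeta(U+\delta s).\tag{16}
$$

The second derivative of $\Lambda$ in the direction $\xi$ is a sum of two variances. Between $\lambda^0$ and $\lambda$, it is at most $C(s\xi_2^2+k\xi_3^2)\le C\zeta A(u+\delta s)$. Taylor's formula and Eqs. (15) and (16) give

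$$
\log\mathbb E\,e^{N\Delta V}\le-(cz-C\zeta)\big[U+A(u+\delta s)\big]+Cz(u+\delta s)+o(1).
$$

Here $c$ and $C$ do not depend on $A$ or $C_1$. Choose $A\ge4C/c$, and then $C_1$ so large that $C\zeta\le cz/2$. The right side is now negative for large $N$. From here on, $A$ and $C_1$ are fixed.

*Step 2: descent to mass one half.* On leaving $\mathcal K$ we have $V\le Cu\log(1/u)$. To reach $\mathcal O$, the excursion must first arrive at $z\le C_1\delta$. On arrival, $V\ge\Gamma-C\delta^2$ if $k\ge0.05$, and $V\ge\Gamma-C\delta$ in any case. By optional stopping, arrival with $k\ge0.05$ obeys the bound in the lemma. Arrival with $k<0.05$ has probability at most $e^{-N(\Gamma-C\delta)}$. It remains to show that, after the latter, hitting $\mathcal O$ before $\mathcal K$ has probability at most $e^{-c_2N}$ for an absolute $c_2>0$.

*Step 3: arrival with $k<0.05$.* Let $\tau$ be the first subsequent time at which $m_J\le0.4$ or $k\ge0.15$. Before $\tau$, the average payoff of players outside $J$ is at most $(1+k)/2\le0.575$, whereas $\phi\ge0.58$. By Eq. (10), the transition ratio of $1-k$ on $[0.85,0.95]$ exceeds an absolute constant larger than $1$.

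Before $\tau$, no clone is larger than $m=m_J$. If $m\le1/2$, then $H\le2m^2+(1-2m)^2$, so the leader satisfies

$$
f-\phi\ge\tfrac12(m-H)-\delta\ge\tfrac12(1-2m)(3m-1)-\delta.\tag{17}
$$

This is at least $0.01$ on $[0.4,0.45]$. Apply Lemma 3(ii) to $1-k$ and to $m_J$, and take a union bound over excursions. For some absolute $c_2>0$, we obtain $\mathbb P(\tau\le e^{c_2N})\le e^{-2c_2N}$.

By Eqs. (10), (12) and (17), the transition ratio of $m_J$ before $\tau$ is at least $1-C\delta$ throughout $[0.4,1-C_1u]$. By Lemma 3(i), each block of $N^2$ steps therefore reaches $\mathcal K$ or $\tau$ with probability at least $e^{-N(C\delta+o(1))}$. For small $\delta$, the probability that neither occurs within $e^{c_2N}$ steps is superexponentially small. Hence $\tau$ precedes the return to $\mathcal K$ with probability at most $e^{-c_2N}$. ∎

**Completion of the proof.** We apply Lemma 2 three times.

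First, let $\mathcal S$ consist of the states of $\mathcal O$ for which the first alternative of Lemma 4 holds. By Lemmas 4 and 5, its stationary probability is at most

$$\exp\{-N[c\delta-Cu\log(1/u)-C\delta^2-o(1)]\}.$$

This is exponentially small once $C_0$ is large and $u$ is small.

Second, from every state outside $\mathcal S$, the set $\mathcal K'$ is reached at cost $0.04$. For states in $\mathcal O$ this is Lemma 4. For the others, $m_{J'}>0.4$, and Eq. (12) gives the cost $0.1\log(8/7)+C\delta<0.04$. By Lemma 3(ii), an excursion from $\mathcal K'$ reaches $\{m_{J'}\le0.8\}$ with probability at most $e^{-0.06N}$, because $0.2\log(7/5)>0.06$. Thus $\{m_{J'}\le0.8\}\setminus\mathcal S$ has exponentially small stationary probability.

Third, from a state with $0.8<m_{J'}\le1-2C_1u$, the set $\mathcal K'$ is reached at cost $0$. An excursion from $\mathcal K'$ reaches $\{m_{J'}\le1-2C_1u\}$ with probability at most $(7/5)^{-N(C_1u-o(1))}$. These states also have exponentially small stationary probability.

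In every remaining state, a clone with offer in $J'$ has mass greater than $1-2C_1u$. This proves Theorem 3, and Eq. (5) follows. ∎
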